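\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\begin{document}
\title{Backgammon with Known Periodic Dice is EXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine the complexity of the three backgammon problems introduced by Witter, with a long board, polynomially many pieces, and two six-sided dice. When the input includes a list of rolls that repeats forever, deciding whether a player can force a win is EXPTIME-Complete. It is PSPACE-Complete if the opponent's strategy is also given, as a circuit. These problems were previously known to be PSPACE-Hard and NP-Hard. In contrast, deciding whether a player can win against every possible sequence of rolls is in P. Under this reading of unknown dice, the EXPTIME-Hardness claimed in earlier work cannot hold. Our results answer Witter's question of which classes contain these problems.
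\end{abstract}

\section{Introduction}
Backgammon is a race between two players whose pieces run along a line in opposite directions, by distances that two dice dictate. A piece that stands alone can be captured and sent back to the start, so the length of a game is unbounded.

Strong backgammon programs have existed for decades \cite{berliner,tesauro}, and McMullen proved that the ordinary game ends with probability one \cite{zare}. Its complexity has received less attention. Chess, Go, and checkers were shown to be EXPTIME-Complete in the early 1980s \cite{chess,go,checkers}. Demaine asked about backgammon in 2001 \cite{demaine}, and the only published answer we know of is due to Witter \cite{witter}. Witter lengthened the board, kept the number of pieces polynomial, and asked whether a player can win in three settings. The opponent's strategy is known or unknown (KS or US), and the rolls are known or unknown (KR or UR). Because captures let play go on forever, upper bounds were left open.

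\begin{table}[h]
\centering
\caption{The three problems. In our results, known rolls are eventually periodic and part of the input, a known strategy is a circuit, and unknown rolls range over all sequences.}
\label{tab:results}
\begin{tabular}{|c|c|c|}
\hline
Problem & Stated in \cite{witter} & This paper\\
\hline
Backgammon KSKR & NP-Hard & PSPACE-Complete\\
Backgammon USKR & PSPACE-Hard & EXPTIME-Complete\\
Backgammon USUR & EXPTIME-Hard & in P\\
\hline
\end{tabular}
\end{table}

In this paper, we classify all three problems (Table~\ref{tab:results}). The main result is the second row. With a given periodic list of rolls, backgammon is a deterministic game of perfect information, and it is as hard as generalized chess. In particular, it has no polynomial-time algorithm.

The third row is a correction. Since $\mathrm{P}\ne\mathrm{EXPTIME}$ \cite{hierarchy}, a problem in P is not EXPTIME-Hard under polynomial-time reductions. The reduction in \cite{witter} relies on one particular adaptive rule for producing rolls, but the input to USUR is only a configuration. If such a rule is added to the input, then the problem includes USKR and our main theorem supplies its hardness.

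From \cite{witter} we take the ideas of using rolls as a program and of recycling pieces through captures. Two difficulties arise when the program must run for exponential time on rolls fixed in advance. First, a roll does not say which piece must move. We turn the board into a cycle and space our memory cells so that the total distance rolled identifies the pieces that moved. Second, neither player can be trusted to cooperate. We leave one player a single binary choice per period, and we prove that the other player loses after moving any piece that holds the construction together.

Section~\ref{sec:gen} fixes the rules. Section~\ref{sec:exp} proves that USKR is EXPTIME-Complete, and Section~\ref{sec:pspace} deduces that KSKR is PSPACE-Complete. Section~\ref{sec:p} gives the polynomial-time algorithm for USUR.

\section{Backgammon and its Generalization}\label{sec:gen}
We use the generalization of \cite{witter} with the traditional dice and home size.

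\begin{definition}[Generalized Backgammon]
The board has points $1,\dots,n$, where $n\ge12$. Put $N=n+1$. Black (Player 1) moves upward, has its bar at $0$, and has home $n-5,\dots,n$. White (Player 2) moves downward, has its bar at $N$, and has home $1,\dots,6$. A configuration says whose turn it is and lists, in unary, the pieces on each point and bar.
\end{definition}

The rules are the usual ones. A roll $a$-$b$ gives a move of length $a$ and a move of length $b$, in either order. A double $a$-$a$ counts as four dice of value $a$. A piece may not land on a point with two or more opposing pieces. Landing on a \emph{blot}, which is a lone opposing piece, captures it and sends it to its bar. Pieces on the bar must move first. A player must play as many dice as possible. The rule that prefers the larger die when only one can be played does not affect our proofs.

A player whose pieces are all home may bear them off. This takes an exact die, except that a farthest piece may also use a larger one. The first player to bear off every piece wins, and an infinite game is a win for neither. Some pieces may already have been borne off, so the two sides need not have equally many. As in \cite{witter}, we do not ask that a configuration be reachable from a starting position. There is no doubling cube.

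\emph{Known rolls} are given by two finite lists $u$ and $v$, with $v$ nonempty. The players alternately take their rolls from the sequence $uvvv\cdots$.

\section{EXPTIME-Completeness}\label{sec:exp}
This section treats an unknown strategy and known rolls. We first define the backgammon problem and the game we reduce from.

\begin{definition}[Backgammon USKR]
Given a configuration and known rolls, decide whether Black has a strategy that wins against every strategy of White.
\end{definition}

\begin{definition}[Clause Game]
The input has Boolean variables $x_1,\dots,x_m$, initially $0$, a further variable $\beta$, and a list of instructions. An instruction is $\mathrm{guess}(x_i)$ or $\mathrm{test}(K)$, where $K$ is a clause on one, two, or three variables, possibly including $\beta$. In each round Black sets $\beta$ and then the list is executed. At $\mathrm{guess}(x_i)$, White chooses a new value for $x_i$. At $\mathrm{test}(K)$, Black wins if $K$ is false. Rounds repeat forever. Decide whether Black can force a win.
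\end{definition}

This is a variant of the formula games of \cite{sc}, and its EXPTIME-Hardness is standard. EXPTIME equals alternating polynomial space \cite{cks}. Take such a machine and an input. Give every machine configuration two successors, let halting configurations repeat, and encode the initial configuration by zeros. A polynomial-size circuit with gates of fan-in at most two computes the next configuration, using $\beta$ for an existential choice and a variable $\gamma$ for a universal choice. One more gate says whether the result is accepting.

The list first guesses $\gamma$. It then guesses each gate and tests the clauses that define that gate. It tests that the accepting gate is false. Finally, it guesses each configuration bit and tests that the bit equals the corresponding output gate. A wrong guess loses at once, so Black can force a win exactly when the machine accepts.

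\begin{theorem}\label{thm:exp}
Backgammon USKR is EXPTIME-Complete. It remains hard for purely periodic rolls in which White's dice are all even and Black always rolls 5-5, apart from one 3-2 per period.
\end{theorem}

\begin{proof}
A state of play is a configuration together with a place in $uv$. There are exponentially many states, each with polynomially many successors. Working backward from Black's wins finds all states from which Black can force a win. Hence the problem is in EXPTIME.

For hardness, we reduce from the Clause Game. We give the construction here and verify its parts in Lemmas~\ref{lem:transfer}--\ref{lem:win}.

\paragraph{Registers.}
Information is stored by white pieces called \emph{tokens}, which rest in \emph{cells}. Cells are grouped into \emph{registers}. A register $R$ has an integer base $b_R$, and it has a cell of index $b_R+o$ for each of its offsets $o$. Each variable $x$ also has a weight $a_x$. The registers are as follows.
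\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Register & Offsets & Initial tokens\\
\hline
$R_x$ for $x\ne\beta$ & $0,\ a_x$ & one at offset $0$\\
$\overline R_x$ for $x\ne\beta$ & $0,\ a_x$ & one at offset $a_x$\\
$R_\beta$ & $0,\ 4,\ 8$ & one at offset $8$\\
$E$ & $-4,\ 0,\ 3$ & one at offset $3$\\
$D$ & $0$ & three\\
$D'$ & $0$ & none\\
$Q_K$ for each clause $K$ & $\sum_{x\text{ in }K}\sigma(x)a_x$ for $\sigma$ satisfying $K$ & none\\
\hline
\end{tabular}
\end{center}
Set $b_E=0$ and $a_\beta=4$. Choose the other bases and weights to be positive integers $g_1,\dots,g_k$ such that
\begin{equation}\label{eq:generic}
\Bigl|\sum_i c_ig_i\Bigr|>200
\quad\text{for all integers $c_i$ with } 0<\sum_i|c_i|\le64.
\end{equation}
The usual greedy construction of Sidon sets does this. There are at most $(2k+1)^{64}$ coefficient vectors, and each excludes at most $401$ values for the next number. So the $g_i$ are polynomially bounded and can be found in polynomial time.

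Let $I$ be the largest index and put $M=20I+1$. Indices outside $E$ lie in $[201,I]$. We read indices modulo $M$ and place the cells of $E$ at $M-4$, $M$, and $3$.

\paragraph{The board.}
Let $N=6M+15$. For $0\le i\le M$, put
\[
H_i=15+6i,\qquad C_i=H_i-2.
\]
The $H_i$ form the \emph{track}, and $H_M$ is White's bar. The cell of index $i\in\{1,\dots,M\}$ is the point $C_i$. We also call $C_0=13$ a cell. Apart from the tokens, the pieces are as follows (see Figure~\ref{fig:board}).
\begin{itemize}
\item Every odd point $p\ge7$ that is neither a cell nor on the track holds a black stack, called a \emph{wall}.
\item For each wall $p\le n-5$, the point $p+5$ is a \emph{post}. The points $18$ and $20$ are \emph{stops}. Each post and each stop holds two white \emph{guards}.
\item Two single black pieces, the \emph{runners}, stand on $13$ and $15$.
\item Point $2$ holds a white \emph{pile}.
\end{itemize}
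White moves first. Let $W$ be the total number of tokens and guards, let $L$ be the number of Black turns in the period defined below, and put $w=9LWN$. The walls $N-10$ and $N-4$ have $25Lw$ pieces each. Every other wall has $w$ pieces, and the pile has $200N^2Lw$.

\begin{figure}[t]
\centering
\scriptsize
\begin{tabular}{|*{17}{c|}}
\hline
1&3&5&7&9&11&13&15&17&19&21&23&25&27&29&31&33\\
 & & &$\bullet$&$\bullet$&$\bullet$&$C_0$&$H_0$&$\bullet$&$\bullet$&$H_1$&$\bullet$&$\bullet$&$H_2$&$\bullet$&$C_3$&$H_3$\\
\hline\hline
2&4&6&8&10&12&14&16&18&20&22&24&26&28&30&32&34\\
pile& & & & &$\circ$&$\circ$&$\circ$&stop&stop&$\circ$&$\circ$& &$\circ$&$\circ$& &$\circ$\\
\hline
\end{tabular}
\caption{The low end of the board, with odd points above and even points below. Walls are marked $\bullet$ and posts are marked $\circ$.}
\label{fig:board}
\end{figure}

Inequality (\ref{eq:generic}) gives the following spacing property.
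\begin{quote}
$(*)$ If the indices of two cells differ by at most $8$, then either the cells are $C_0$ and $C_3$, or the difference is $4$ or $8$ and both cells lie in the same register $E$, $R_\beta$, or $Q_K$.
\end{quote}
In particular, no two cells have consecutive indices. White's dice will all be even, so while the walls stand a token has only three kinds of move:
\begin{itemize}
\item a $4$ \emph{launches} it from a cell $C_i$ to $H_{i-1}$, for $i\ge1$;
\item a $6$ \emph{steps} it from $H_i$ to $H_{i-1}$, for $i\ge1$;
\item a $2$ \emph{parks} it from $H_i$ in $C_i$, provided that $C_i$ is a cell.
\end{itemize}
No token gets below $13$, so White cannot bear off or move the pile.

Call White \emph{faithful} as long as no guard has moved. In faithful play, only runners can play a black $5$. White can always enter from the bar with a $2$ or a $6$, and in faithful play no capture will occur just before a roll containing a $4$. Moreover, the guards on $34$ could play any of White's rolls. White therefore has to play every die, and \emph{a faithful White must play every die with a token}.

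A configuration is \emph{at rest} if White is to move, every token is in a cell other than $C_0$, and all other pieces are arranged as at the start.

\paragraph{The transfer gadget.}
Let $A$ and $B$ be multisets of four registers each, with no register in common, and let $s\in\{0,-11\}\cup\{\pm a_x:x\ne\beta\}$. Put
\[
\rho=\sum_{R\in A}b_R-\sum_{R\in B}b_R+s.
\]
Since $M$ is odd, there is an integer $d$ such that $\Delta=4+4d$ satisfies $8M\le\Delta<12M$ and $\Delta\equiv\rho\pmod M$. In the transfer $T(A,B,s)$, White rolls 4-4, then rolls 6-6 exactly $d$ times, then rolls 2-2. Black rolls 5-5 after each of these.

A \emph{solution} of the transfer moves four tokens from the registers listed in $A$ to those listed in $B$, so that the sum of their offsets drops by $s$. Lemma~\ref{lem:transfer} shows that a faithful White must carry out a solution and may choose any solution.

\paragraph{The choice gadget.}
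This gadget has six turns for each player.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
Turn&1&2&3&4&5&6\\
\hline
White&6-4&6-2&6-4&6-6&6-2&6-2\\
Black&5-5&3-2&5-5&5-5&5-5&5-5\\
\hline
\end{tabular}
\end{center}
Lemma~\ref{lem:choice} shows that Black chooses a bit $\beta$ here. A faithful White must finish with a token at offset $4\beta$ in $R_\beta$ and a token at offset $-4\beta$ in $E$.

\paragraph{The period.}
A variable $x$ with value $\sigma(x)$ is represented by a token at offset $\sigma(x)a_x$ in $R_x$. For $x\ne\beta$, there is also a token at offset $(1-\sigma(x))a_x$ in $\overline R_x$. Let $F$ consist of four copies of $D'$. One period of rolls consists of the choice gadget, two transfers for each instruction in order, and a reset.
\begin{itemize}
\item For $\mathrm{guess}(x)$, let $A=\{R_x,\overline R_x,D,D\}$ and use $T(A,F,a_x)$ followed by $T(F,A,-a_x)$. The four tokens return with offsets that sum to $a_x$. So White chooses the value of $x$.
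\item For $\mathrm{test}(K)$, let $A$ consist of the registers $R_x$ with $x$ in $K$, padded to size four with copies of $D$. Let $B=\{Q_K,D',D',D'\}$ and use $T(A,B,0)$ followed by $T(B,A,0)$. By (\ref{eq:generic}), the sum of the offsets in $A$ determines each offset. So the first transfer has a solution exactly when $K$ is true, and the second restores the old values.
\item For the reset, let $A=\{E,R_\beta,D,D\}$ and use $T(A,F,0)$ followed by $T(F,A,-11)$. The first is solvable because $-4\beta+4\beta=0$. In the second, the only offsets that sum to $11$ are $3$ in $E$ and $8$ in $R_\beta$. These are the initial offsets.
\end{itemize}
Each transfer starts with $C_3$ empty. Only the last sends a token to $E$, and it must use offset $3$. Thus the hypotheses of Lemma~\ref{lem:transfer} hold throughout.

\paragraph{Correctness.}
A faithful period simulates one round of the Clause Game, with the same choices for both players. If Black cannot force a win in the Clause Game, then White can stay faithful forever and Black never bears off a piece. If Black can force a win there, then Black copies that strategy. White must move a guard at or before the first false test. By Lemmas~\ref{lem:breach} and~\ref{lem:win}, Black then wins the backgammon game.

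The numbers $M$, $N$, $L$, and $W$ are polynomially bounded, and so are all stack sizes. The reduction therefore runs in polynomial time.
\qed
\end{proof}

\begin{lemma}\label{lem:transfer}
Start a transfer at rest with $C_3$ empty. Suppose that every solution that sends a token to $E$ uses offset $3$. Then every faithful play of the transfer carries out a solution and ends at rest. Conversely, White can carry out any solution faithfully.
\end{lemma}

\begin{proof}
The 4-4 must launch four tokens. Only these can play the sixes, and the 2-2 must park all four. A token that steps onto $H_0=15$ captures the runner there. Black's reply is forced: the runner moves $0\to5\to10\to15$ and sends the token to $H_M$. If two or more tokens stand on $15$, the runner stays on $10$ instead, and those tokens can only park in $C_0$.

Each launch or step lowers an index by one, and a capture of a token raises its index by $M$. Hence the four old indices minus the four new indices sum to $\rho$ modulo $M$. Represent the indices in $E$ by $-4,0,3$, and for now treat $C_0$ as the cell of $E$ with offset $0$. The two sides of the congruence differ by at most $17I<M$, so they are equal.

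Each index is a sum of at most four numbers $g_i$ and a constant of absolute value at most $8$. The difference of the two sides thus has the form $\sum c_ig_i+c$ with $\sum|c_i|\le41$ and $|c|\le75$. By (\ref{eq:generic}), every $c_i$ is zero.

Let $A'$ and $B'$ be the multisets of registers that White actually used. Comparing coefficients of the bases shows that $A'-B'$ and $A-B$ agree on every register other than $E$. Both have total multiplicity zero, so they agree on $E$ too. Since $A$ and $B$ are disjoint and all four multisets have size four, $A'=A$ and $B'=B$. The offsets therefore drop by $s$, and we have a solution. By hypothesis it does not use $C_0$, so the play ends at rest.

For the converse, fix a solution. Its source cells have indices above $200$ and its target cells have indices in $[3,M-200]$. Call a passage from $H_0$ to $H_M$ a \emph{lap}. With one lap per token, the total number of launches and steps is less than $8M$ and congruent to $\Delta$. Add laps until it equals $\Delta$. There are fewer than $16$ laps in all.

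White launches the four tokens and treats them in order, advancing each until it has made all its laps and stepped off the bar. When a token reaches $H_0$, it must wait for Black's capture, and up to three sixes of that turn are left over. White gives these to the fourth token, or to the first token while the fourth is being treated. There are at most $45$ leftover sixes. So they neither bring the fourth token to $H_0$ nor carry the first past its target. White then steps all four tokens to their targets and parks them.
\qed
\end{proof}

\begin{lemma}\label{lem:choice}
Start the choice gadget at rest, with $E$ and $R_\beta$ as in the initial configuration and every $Q_K$ empty. Against a faithful White, Black has exactly one choice, that of a bit $\beta$. White can stay faithful for either value. Every faithful play ends at rest, with one token at offset $-4\beta$ in $E$, one token at offset $4\beta$ in $R_\beta$, and all other registers unchanged.
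\end{lemma}

\begin{proof}
In turns 1 and 2, a single token must be launched, stepped twice, and parked. Its index drops by $3$. By $(*)$ it is the token $U$ on $C_3$, which moves $31\to27\to21\to15\to13$ and captures both runners. Black's 3-2 enters one runner on $3$. The other stays on the bar, because the pile blocks the $2$.

In turn 3, White launches and steps another token $V$, whose index is above $200$. Black enters the second runner on $5$. The only further black moves are the four in
\[
3\to8\to13\qquad\text{and}\qquad5\to10\to15.
\]
Black must play three of them now and the last in turn 4. So Black chooses whether to capture $U$ in turn 3, which we call $\beta=1$, or in turn 4, which we call $\beta=0$.

White's rolls in turns 3 to 6 contain seven sixes and two twos, and only $U$ and $V$ can play them. Both tokens must park. Suppose that $U$ plays $e\le6$ sixes. It parks at index $M-e$, so $e\in\{0,4\}$. The index of $V$ drops by $8-e$. By $(*)$, $V$ is the token of $R_\beta$, and it finishes at offset $e$.

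If $\beta=1$, then $U$ must enter with a six in turn 4, so $e=4$. If $\beta=0$, then only two sixes remain after its capture, so $e=0$. Both outcomes are playable. For $\beta=1$, let $U$ play all of turn 4 and the two of turn 5. For $\beta=0$, let $U$ play only the two of turn 5. In each case $V$ plays the other dice.
\qed
\end{proof}

It remains to show that moving a guard loses. A captured guard enters on an odd point, and from then on we count it as a token. Black's \emph{idle moves} are $N-10\to N-8$ for a two and $N-4\to N-1$ for a three. These do not affect White, since $N-8$ is a wall and White can never reach $N-1$. A \emph{breach} occurs when Black has 5-5 to play and some post holds fewer than two white pieces. We check at the end of Lemma~\ref{lem:win} that the walls are large enough to supply all the moves we take from them.

\begin{lemma}\label{lem:breach}
After White's first guard move, Black can force a breach within $W+200$ periods, using only runner moves and idle moves.
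\end{lemma}

\begin{proof}
Until a breach, only runners can play a five. They will stay on the \emph{3-lane} $3,8,13,18,23$ and the \emph{5-lane} $5,10,15,20,25$. Both lanes end in walls. At any time, let $q$ be the highest point from which a guard has moved so far. Since guards move downward, $q$ holds fewer than two white pieces.

Black plays 3-2 as follows. With no runner on the bar, Black makes idle moves. With one runner on the bar, Black plays $0\to3\to5$. With both on the bar, one must enter on $3$, and the other will enter on $5$ in the next turn. Call this last case a \emph{double entry}. At a double entry, Black \emph{favors} the runner that enters on $3$ if $q=18$, and the other runner otherwise. Before the first double entry, Black favors either runner. On 5-5, Black enters as required, advances the favored runner as far as possible, and then advances the other.

Suppose that $k$ full periods and the next 5-5 pass without a breach. Then $q$ is a stop at every 5-5. So only the ten guards that began on $12,14,16,18,20$ have moved, and they make at most $90$ moves as guards.

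We claim that a guard moves between any two double entries. Suppose that no guard moves after some double entry. The stop $q$ on the favored runner's lane is then open. At each 5-5, this runner has at least three dice available once entering is complete. It needs at most two to reach $13$ or $15$, so whenever it reaches that point it continues to $q$. Thus it never ends a turn where a token can capture it. It stays off the bar, and no further double entry occurs. This proves the claim.

There are therefore at most $90$ double entries. Only a double entry leaves a new runner in the 3-lane, so Black captures on $13$ at most $91$ times.

Now count the tokens in cells. A park adds one. A launch or a capture on $13$ removes one, and nothing else changes the count. In each period, White's dice include exactly one more two than four. Every two must be played, since entering with a two or a six is possible and the guards on $34$ can move. All but $90$ of the twos are parks. So the count grows by at least $k-90-91$. It cannot exceed $W$, which gives $k\le W+181$.
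\qed
\end{proof}

\begin{lemma}\label{lem:win}
After the breach in Lemma~\ref{lem:breach}, Black can force a win.
\end{lemma}

\begin{proof}
Let $p+5$ be a post with fewer than two white pieces. Black enters any runners on the bar and plays the remaining fives from the wall $p$ to $p+5$. There are at least two such fives, so Black now holds $p+5$. Play continues in three stages.

\paragraph{Waiting.}
Black enters when required, plays $p\to p+5$ with every other five, and otherwise makes idle moves. White cannot reach $3$ or $5$, so Black captures nothing. White can therefore make at most $WN$ more moves in this stage. Among the next $WN+1$ periods there is one in which White does not move, and the stage ends with that period.

White now has no legal two, four, or six. In particular, White's bar is empty. A guard on $4$ or $6$ could move to $2$. A guard on a higher point has three destinations, and Black blocks at most two: the point $p+5$ and a point shared by the runners. So all guards are on $2$. A token above $21$ could step or be launched, so all tokens are on points at most $21$.

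\paragraph{Clearing.}
With the next 5-5, Black moves each runner that stands on $3$, $5$, $13$, or $15$ to an even point. Black then uses fives to empty the walls $7,9,11,17,19$ onto even points, never ending a turn with exactly one piece on such a wall. Any five not wanted for this purpose is played $N-10\to N-5$. Twos and threes are played idly.

White's only occupied even point is $2$, and tokens stay on odd points. So there are no captures by either player in this stage. Once the five walls are empty, any token outside White's home can play a two. Black continues the spare moves until all white pieces are home, which takes at most $WN+1$ more periods.

\paragraph{Racing.}
All black pieces are now on points at least $8$, so the two sides have passed each other. Black moves on every turn. With $P$ pieces, Black finishes within $NP$ turns.

\paragraph{Stack sizes.}
Fewer than $2WN$ periods separate the first guard move from the clearing stage. In this time Black plays at most $8LWN\le w-2$ dice, so every wall stands. Clearing takes at most $5w+WN+3\le6w$ periods and so at most $24Lw$ dice. Hence the walls $N-10$ and $N-4$ do not run out.

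Finally, $P\le25NLw$, so Black finishes within $26N^2Lw$ turns of the first guard move. White bears off at most four pieces per turn and cannot remove the pile in that time.
\qed
\end{proof}

Apply the reduction to a machine that counts to $2^m$ and then accepts. We obtain an instance of size $m^{O(1)}$ in which Black can force a win but White can delay it for at least $2^m$ turns.

\section{PSPACE-Completeness}\label{sec:pspace}
This section treats a known strategy and known rolls. The same construction applies once we say how a strategy is written down.

\begin{definition}[Backgammon KSKR]
The input is a configuration, known rolls, and White's strategy. The strategy is an initial memory string and a Boolean circuit that maps the configuration, roll, and memory to a play and a new memory of the same length. An illegal output is replaced by the first legal play in a fixed order. Decide whether Black can win against this strategy.
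\end{definition}

\begin{theorem}\label{thm:pspace}
Backgammon KSKR is PSPACE-Complete.
\end{theorem}

\begin{proof}
A nondeterministic algorithm guesses Black's plays. It stores only the configuration, White's memory, and a place in $uv$. By Savitch's theorem \cite{savitch}, the problem is in PSPACE.

For hardness, apply the reductions of Section~\ref{sec:exp} to a deterministic polynomial-space machine. White's strategy sets $\gamma=0$, guesses all other bits correctly, and moves tokens as in Lemmas~\ref{lem:transfer} and~\ref{lem:choice}. Once a test fails, it always takes the first legal play. Each play is computed in polynomial time from polynomial memory, so we can build the circuit in polynomial time.

If the machine does not accept, White stays faithful forever whatever Black does. If it accepts, White must move a guard, and Black wins by Lemmas~\ref{lem:breach} and~\ref{lem:win}.
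\qed
\end{proof}

\section{Membership in P}\label{sec:p}
This section treats an unknown strategy and unknown rolls. Hostile dice turn out to be strong enough that almost nothing can be guaranteed until the two sides have passed each other.

\begin{definition}[Backgammon USUR]
Given a configuration, decide whether Black has a \emph{sure win}. This is a strategy that sees each roll when it is thrown and wins against every sequence of rolls and every strategy of White.
\end{definition}

We now number the points from the other end, so that a black piece on $d$ is at distance $d$ from being borne off. Black's bar is $N$, White's bar is $0$, and White moves upward. Let $c$ be the lowest position of a white piece and $r$ the highest position of a black piece. There is \emph{contact} if $c<r$. Black has an \emph{even stack} if all black pieces are on point $1$ and their number is even.

\begin{theorem}\label{thm:p}
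Backgammon USUR is in P.
\end{theorem}

\begin{proof}
If Black is to roll, we try all $21$ rolls and the polynomially many plays of each. So we may assume that White is to roll and that the game is not over. If there is contact and Black does not have an even stack, the answer is no by Lemma~\ref{lem:contact}.

Otherwise no capture can ever occur and Black is never blocked. For an even stack, this holds because each turn bears off an even number of its pieces. Let $\delta_1,\delta_2,\dots$ be the distances of the white pieces from being borne off, and put
\[
\tau=\Bigl\lceil\tfrac14\sum_i\lceil\delta_i/6\rceil\Bigr\rceil.
\]
One die lowers the sum by at most one, so White needs at least $\tau$ turns. With 6-6 on every turn, White is never blocked and needs exactly $\tau$. Hence Black has a sure win exactly when Black can guarantee to finish in $\tau-1$ turns. Lemma~\ref{lem:race} decides this in polynomial time.
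\qed
\end{proof}

\begin{lemma}\label{lem:contact}
Suppose that White is to roll, there is contact, and Black does not have an even stack. Then Black has no sure win.
\end{lemma}

\begin{proof}
As in the proof of McMullen's theorem \cite{zare}, we let one player call the dice. We show that White can either win or restore the hypothesis after one turn by each player. Repeating this defeats any proposed sure win. Write $S=\sum d$ and $X=\sum(d-1)$, where the sums run over the positions $d$ of the black pieces.

If $X\le4$ and Black has a blot on some $d>c$, then $d\le5$. White calls the double of $d-c$ and captures the blot. Otherwise White calls 1-1 and plays arbitrarily. A piece that moves by ones cannot pass an opposing piece without capturing it. So in both cases there is still contact, unless White has won.

A capture makes $X\ge n$. Thus, if $X\le4$ now, no black piece was captured and Black has at least two pieces on $r$. White calls Black's roll as follows.
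\begin{enumerate}
\item If $X\ge5$, call 1-1. Afterward $X\ge1$.
\item If $1\le X\le4$ and $S$ is odd, call 1-1. Here $S\ge5$. If Black plays four dice, $S$ stays odd. Otherwise a black piece is blocked, so $X\ge1$.
\item If $1\le X\le4$ and $S$ is even, call 2-1. The two pieces on $r$ give $X\ge2$, so the two cannot be used to bear off from point $1$. If Black plays both dice, $S$ drops by exactly three and becomes odd. Otherwise a piece remains on $r$, so $X\ge1$.
\item If $X=0$, then Black has an odd number of pieces on point $1$, at least three. Call 2-1. Two pieces leave and $S$ stays odd.
\end{enumerate}
In every case, Black ends with $X\ge1$ or with $S$ odd. So Black has not finished and does not have an even stack.

If White is now on the bar, there is contact. Otherwise Black captured nothing and we are in one of the first three cases. Some piece that began on $r$ then moved only by ones, if at all. It has not passed $c$, so again there is contact.
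\qed
\end{proof}

\begin{lemma}\label{lem:race}
Suppose that Black can be neither blocked nor captured. Whether Black can guarantee to finish in $k$ turns is decidable in time polynomial in $k$ and the size of the configuration.
\end{lemma}

\begin{proof}
The idea is that 2-1 is always a worst roll. This needs proof, because a larger die can make an intended move illegal.

A \emph{schedule} is a sequence of slots of size $1$ or $2$, cut into an early part followed by a late part. Each slot is assigned to at most one black piece. A piece on $d$ must receive early slots of total size at least $d-6$, slots of total size at least $d$, and at least one late slot. A \emph{$k$-turn schedule} consists of $k$ consecutive pairs of slots, each pair having one slot of each size. We claim that Black can guarantee to finish in $k$ turns exactly when a $k$-turn schedule exists.

If Black has such a guarantee, consider the play in which every roll is 2-1. Assign each die to the piece that plays it, and call it early if it is played before all pieces are home. This gives a schedule.

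For the converse, note that any legal move preserves a schedule, once the slots of a departed piece are unassigned. Suppose that the first slot has size $t$ and Black must play a die $a\ge t$. We show that Black can move so that the remaining slots, possibly reassigned, form a schedule. This is clear if the first slot is unassigned, or if its piece can legally play $a$.

Otherwise its piece $i$ stands on some $d\le a$ and may not be borne off. Black plays $a$ with a farthest piece $j$, which stands above $d$. Deleting the first slot leaves $i$ short of its required total by some $f\ge0$. We have $f\le a-1$, for one of two reasons.
\begin{itemize}
\item If $j$ was outside home, the first slot was early. So $i$ keeps a late slot, and $f\le d-1$.
\item If all pieces were home, then $f\le d<a$. In this case we may regard all slots as late.
\end{itemize}
Give $i$ the shortest initial run of $j$'s slots with total size at least $f$. Its total size is at most $f+1\le a$. Now $i$ meets its requirements. The piece $j$ has either left the board or advanced by $a$. In the latter case it keeps its last slot, which is late, and it also meets its requirements.

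Black can thus use up one pair of slots on every turn. For any roll other than 1-1, Black orders the dice so that a die of value at least $2$ meets the slot of size $2$. For 1-1, Black first splits that slot into two slots of size $1$. Extra dice from a double do no harm. After $k$ turns no slots remain, so no pieces remain. This proves the claim.

To find a $k$-turn schedule, try all numbers $e_1,e_2\in\{0,\dots,k\}$ of early slots of the two sizes with $|e_1-e_2|\le1$. The requirements depend only on how many slots of each of four kinds a piece receives. Dynamic programming over the pieces, with the four remaining counts as the state, decides in polynomial time whether they can all be met.
\qed
\end{proof}

\section{Conclusion}
With polynomially many pieces and a periodic list of rolls in the input, deciding whether a player can force a win in backgammon is EXPTIME-Complete. Against a strategy given by a circuit, it is PSPACE-Complete. Demanding a win against all rolls puts the problem in P. So captures do let backgammon carry out exponentially long computations, but hostile dice remove that power.

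We prove no lower bound for random dice, since a single wrong roll can destroy our construction. For upper bounds, a recent preprint \cite{qp} solves turn-based stochastic mean-payoff games of size $\ell$ in time $2^{O(\log^2\ell)}$. Applied to the graph of configurations, that algorithm would compare a winning probability with a rational threshold in exponential time.

Our list of rolls depends on the instance. It would be interesting to know whether one fixed periodic list already makes backgammon EXPTIME-Complete.

\end{document}
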